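# Separate Convergence Rates for the Two Objective Values in Monotone Primal-Dual Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a primal-dual interior-point algorithm for semidefinite programming that strictly improves both objective values at each iteration. Within $O(\sqrt n\ln(2/\epsilon))$ iterations it reduces the primal error and the dual error, *each to $\epsilon$ times its own initial value*. It requires nonconstant objectives and a strictly feasible starting pair in one of the three standard neighborhoods of the central path, of any fixed width. All iterates stay in that neighborhood. In the narrow neighborhood, any $k$ consecutive iterations multiply each error by at most $\operatorname{sech}^2(ck/\sqrt n)$. Up to the constant $c$, this is optimal among methods in that neighborhood whose dual steps are short up to scaling. For widths at most $1/8$, the narrow-neighborhood upper bound extends to all proper cones with a logarithmically homogeneous self-concordant barrier.

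**Key words:** Semidefinite Programming, Conic Optimization, Primal-Dual Interior-Point Algorithms, Monotonicity, Relative Accuracy, Cross Ratio

**AMS Subject Classification:** 90C22, 90C51, 90C25, 90C60

## 1 Introduction

The duality gap of a feasible primal-dual pair is the sum of two quantities:

- the primal error $\pi$, by which the primal objective value exceeds the optimal value;
- the dual error $\delta$, by which the dual objective value falls short of it.

An algorithm is *strictly monotone* if each iteration decreases both. For linear programming, Anstreicher [2] gave a monotone version of Karmarkar's method [9], and Mizuno, Todd and Tunçel [12] gave strictly monotone primal-dual methods.

Kojima and Tunçel [10, Theorem 3.1] treated semidefinite programming (SDP) with $n\times n$ matrices. Their strictly monotone algorithms reduce $\pi+\delta$ by a factor $\epsilon$ in $O(\sqrt n\ln(1/\epsilon))$ iterations in the narrow neighborhood $\mathcal N_2(\beta)$. In the wider neighborhoods $\mathcal N_\infty(\beta)$ and $\mathcal N_\infty^-(\beta)$, their bound is $O(n\ln(1/\epsilon))$. Renegar and Sondjaja [18] later obtained a square-root bound for hyperbolic programming, with strictly monotone primal values and weakly monotone dual values. They derive a contraction of the primal error under a condition that can fail, and their unconditional bound is again for the gap.

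Other bounds have improved since [10]. Ai and Zhang [1] and Li and Terlaky [11] reach $O(\sqrt n\ln(1/\epsilon))$ in modified wide neighborhoods. For symmetric cones, Nesterov [15] replaces $n$ by the smaller of the barrier parameters of the two feasible sets. Song and Zhang [19] construct a barrier whose parameter is nearly linear in the number of constraints. These results bound the gap or an absolute error.

A gap bound says little about the smaller of the two errors. Yet when an SDP serves as a relaxation, only one objective value supplies the desired bound, and its error may be the smaller one. For one problem in isolation, the barrier method started near the analytic center attains relative accuracy $\epsilon$ in $O(\sqrt n\ln(n/\epsilon))$ iterations [14, Section 4.2]. That result does not provide a monotone sequence of centered pairs. So we ask: "Can a strictly monotone primal-dual algorithm reduce each of the two errors at the rate known for their sum?"

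We show that it can. Assume that neither objective is constant, that $\beta\in(0,1)$ is fixed, and that a strictly feasible starting pair in the chosen neighborhood is given.

- In each of the three neighborhoods, $O(\sqrt n\ln(2/\epsilon))$ strictly monotone iterations give both $\pi_k\le\epsilon\pi_0$ and $\delta_k\le\epsilon\delta_0$ (Theorem 3.1). The theorem also recovers the gap bounds of [10] and lowers the factor $n$ to $\sqrt n$ for $\epsilon\le1/2$.
- In $\mathcal N_2(\beta)$, both errors converge at a rate governed by the smaller of the two barrier parameters, which the algorithm need not know (Theorem 3.2).
- For $\beta\le1/8$, the narrow-neighborhood rate holds over every proper cone, using derivatives of the primal barrier only (Theorem 3.3).
- The algorithm of [10] admits no bound in terms of $n$ on the number of iterations needed to halve $\pi$ (Proposition 4.1). Our rate in $\mathcal N_2(\beta)$ is sharp, for every $n$ and every number of iterations, among methods whose dual steps are short up to scaling (Theorem 4.1).

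The main idea is to measure progress by a cross ratio of the old and new objective values. We construct a step that attains a prescribed cross ratio exactly, whatever centering correction it also makes.

Several tools come from earlier work. Moving in the cone and then rescaling to restore feasibility goes back to projective methods [9, 2]. Related viewpoints appear in cone affine scaling [3, 6, 18] and in [7]. Our treatment of the wider neighborhoods is a form of target following [8, 20, 5]. The scaling for general cones is a low-rank update of the kind used in [21, 13].

Section 2 develops the cross ratio and the step. Section 3 contains the algorithm and the iteration bounds, and Section 4 contains the lower bounds.

## 2 Notation, Definitions and the Basic Step

Let $\Sigma^n$ be the space of real symmetric $n\times n$ matrices, with the trace inner product. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\lambda(M)$ for the vector of eigenvalues of $M$ in nonincreasing order. Given a surjective linear map $\mathcal A:\Sigma^n\to\mathbb R^m$, consider

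$$
(P)\ \ \min\{\langle C,X\rangle:\ \mathcal A(X)=b,\ X\succeq0\},\qquad
(D)\ \ \max\{b^Ty:\ \mathcal A^*(y)+S=C,\ S\succeq0\}.
$$

Let $\mathcal F_0$ be the set of feasible pairs $(X,S)$ with $X,S\succ0$. As in [10], we assume throughout that $\mathcal F_0\ne\emptyset$, that $b\neq0$, and that $C$ is not in the range of $\mathcal A^*$. The last two conditions say that neither objective is constant. Both problems then attain a common optimal value, denoted by $\mathrm{opt}$.

Put $\pi(X):=\langle C,X\rangle-\mathrm{opt}$ and $\delta(S):=\mathrm{opt}-b^Ty$. Both are positive on $\mathcal F_0$, and every feasible pair satisfies

$$
\langle X,S\rangle=\pi(X)+\delta(S).\tag{1}
$$

We write $e:=(\pi,\delta)$ and $g:=\pi+\delta$, with the same subscripts or superscripts on all four symbols.

**Definition 2.1** *For positive vectors $e'\le e$ in $\mathbb R^2$, define $\ell=\ell(e,e')\ge0$ by either of the equivalent equations*

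$$
\sinh^2\ell=\frac{(\pi-\pi')(\delta-\delta')}{gg'},\qquad
\cosh^2\ell=\frac{(\pi+\delta')(\pi'+\delta)}{gg'}.\tag{2}
$$

These are cross ratios of the endpoints of the nested intervals $[-\delta,\pi]$ and $[-\delta',\pi']$. In classical terms, $\ell$ is the distance between the two geodesics of the hyperbolic half-plane with those endpoints. By (1), it can be computed without knowing $\mathrm{opt}$.

**Lemma 2.1** *(a) With $\ell=\ell(e,e')$, we have $\max\{\pi'/\pi,\ \delta'/\delta\}\le\operatorname{sech}^2\ell$ and $g'/g\le\exp(-2\ell)$.*

*(b) If $e_0\ge e_1\ge e_2>0$, then $\ell(e_0,e_2)\ge\ell(e_0,e_1)+\ell(e_1,e_2)$.*

**Proof.** (a) By (2),

$$
\tanh^2\ell=\frac{\pi-\pi'}{\pi+\delta'}\cdot\frac{\delta-\delta'}{\delta+\pi'}\le\Big(1-\frac{\pi'}{\pi}\Big)\Big(1-\frac{\delta'}{\delta}\Big).
$$

Both factors on the right lie in $[0,1]$, so each is at least $\tanh^2\ell=1-\operatorname{sech}^2\ell$. The arithmetic-geometric mean inequality gives

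$$
\sinh\ell\le\frac{g-g'}{2\sqrt{gg'}}=\sinh\Big(\frac12\ln\frac g{g'}\Big).
$$

(b) Expanding the products verifies that

$$
\begin{aligned}
g_1(\pi_0-\pi_2)&=(\pi_0-\pi_1)(\pi_2+\delta_1)+(\pi_0+\delta_1)(\pi_1-\pi_2),\\
g_1(\delta_0-\delta_2)&=(\delta_0-\delta_1)(\delta_2+\pi_1)+(\delta_0+\pi_1)(\delta_1-\delta_2).
\end{aligned}
$$

Multiply these identities, take square roots, and use $\sqrt{(a_1+a_2)(b_1+b_2)}\ge\sqrt{a_1b_1}+\sqrt{a_2b_2}$. Dividing by $g_1\sqrt{g_0g_2}$ and writing $\ell_{ij}:=\ell(e_i,e_j)$, we obtain

$$
\sinh\ell_{02}\ge\sinh\ell_{01}\cosh\ell_{12}+\cosh\ell_{01}\sinh\ell_{12}=\sinh(\ell_{01}+\ell_{12}).\qquad\square
$$

We now construct a step with a prescribed value of $\ell$. Let $(X,S)\in\mathcal F_0$ and $\mu:=\langle X,S\rangle/n$. The Nesterov-Todd scaling [17] is $T(Y):=QYQ$, where $Q\succ0$ satisfies $Q^2SQ^2=X$. Following the notation of [10], put

$$
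W:=T(S)/\sqrt\mu=T^{-1}(X)/\sqrt\mu,\qquad\text{so that }\|W\|^2=n.
$$

For $Y\in\Sigma^n$, let $Y_p$ be its orthogonal projection onto the null space of $\mathcal A\circ T$, and let $Y_q:=Y-Y_p$. Then

$$
\begin{aligned}
\mathcal A(\sqrt\mu\,T(Y))=b&\iff Y_q=W_q,\\
\sqrt\mu\,T^{-1}(Y)\in C+\operatorname{range}\mathcal A^*&\iff Y_p=W_p.
\end{aligned}\tag{3}
$$

Taking $Y=0$ shows that $W_p$ and $W_q$ are nonzero. Define

$$
\rho:=\frac{\|W_p\|}{\|W_q\|},\qquad R:=\frac{\rho^{-1}W_p-\rho W_q}{\sqrt n}.
$$

Then $\|R\|=1$ and $\langle R,W\rangle=0$.

**Definition 2.2** *Let $\eta>0$, and let $G\in\Sigma^n$ satisfy $\langle G,W\rangle=0$. Let $\xi,\zeta$ be the unique positive numbers with $\xi\zeta=\eta^2$ and $\zeta-\xi=2\langle G,R\rangle$. Put*

$$
H:=2\big(G-\langle G,R\rangle R\big),\qquad D_x:=H_p-\xi R,\qquad D_s:=H_q+\zeta R,
$$

$$
\sigma_x:=1+\frac{\xi\rho}{\sqrt n},\qquad \sigma_s:=1+\frac{\zeta}{\rho\sqrt n}.
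$$

*The $(G,\eta)$-step from $(X,S)$ leads to*

$$
X^+:=\frac{\sqrt\mu}{\sigma_x}\,T(W+D_x),\qquad S^+:=\frac{\sqrt\mu}{\sigma_s}\,T^{-1}(W+D_s).
$$

The matrix $G$ is the centering correction, and $\eta$ controls the progress. One of the factors $\sigma_x,\sigma_s$ may be arbitrarily large.

**Theorem 2.1** *Every $(G,\eta)$-step satisfies*

$$
D_x+D_s=2G,\qquad\langle D_x,W\rangle=\langle D_s,W\rangle=0,\qquad\langle D_x,D_s\rangle=-\eta^2.\tag{4}
$$

*If $X^+,S^+\succ0$, then $(X^+,S^+)\in\mathcal F_0$, $\pi^+<\pi$, $\delta^+<\delta$, and*

$$
\tanh\ell(e,e^+)=\eta/\sqrt n.
$$

**Proof.** The matrix $H$ is orthogonal to $W$ and $R$, which span the same plane as $W_p$ and $W_q$. Hence $H_p$ and $H_q$ are also orthogonal to this plane. Thus $W,R,H_p,H_q$ are mutually orthogonal, and (4) follows.

By construction, $(W+D_x)_q=\sigma_xW_q$ and $(W+D_s)_p=\sigma_sW_p$. So the new pair is feasible by (3). Now (1) and (4) give

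$$
\pi^++\delta=\langle X^+,S\rangle=\frac g{\sigma_x},\qquad
\pi+\delta^+=\langle X,S^+\rangle=\frac g{\sigma_s},\qquad
g^+=\frac{g\,(1-\eta^2/n)}{\sigma_x\sigma_s}.
$$

Since $\sigma_x,\sigma_s>1$, both errors strictly decrease. Substitution in (2) yields $\cosh^2\ell=1/(1-\eta^2/n)$. $\square$

**Remark 2.1** Definition 2.2 and Theorem 2.1 use only that $T$ is self-adjoint and invertible, with $T(S)=T^{-1}(X)$. They therefore apply to any proper cone and its dual. In that setting "$\succ0$" means membership in the interior, and $n$ may be replaced everywhere by any positive number.

The next lemma will control centrality. Its bound does not involve the largest eigenvalue of $M$, which is what we need in $\mathcal N_\infty^-(\beta)$.

**Lemma 2.2** *Let $\kappa>0$, and let $M,E\in\Sigma^n$ satisfy $M\succeq\kappa I$ and $\|E\|\le\kappa/2$. Let $v$ list the square roots of the eigenvalues of $(M+E)(M-E)$ in nonincreasing order. Then $\|v-\lambda(M)\|\le\|E\|^2/\kappa$.*

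**Proof.** Put $Y:=(M+E)^{1/2}$ and $Z:=(M-E)^{1/2}$, so that $v$ lists the singular values of $YZ$. The inequality of Bhatia and Kittaneh [4] states that the $j$th singular value of $Y^TZ$ is at most $\frac12\lambda_j(YY^T+ZZ^T)$. Hence $v_j\le\lambda_j(M)$ for all $j$. The trace of a matrix is at most the sum of its singular values, so

$$
\|v-\lambda(M)\|\le\sum_j\big(\lambda_j(M)-v_j\big)\le\operatorname{tr}M-\operatorname{tr}(YZ)=\tfrac12\|Y-Z\|^2.
$$

Take the inner product of the identity $Y(Y-Z)+(Y-Z)Z=2E$ with $Y-Z$. Since $Y,Z\succeq\sqrt{\kappa/2}\,I$, this gives $\sqrt{\kappa/2}\,\|Y-Z\|\le\|E\|$, and the claim follows. $\square$

## 3 Polynomial Iteration Bounds for Each Objective Value

For $(X,S)\in\mathcal F_0$, let $w=w(X,S):=\lambda(W)$. The numbers $w_i^2$ are the eigenvalues of $XS/\mu$. For $\beta\in(0,1)$, the neighborhoods used in [10] are

$$
\begin{aligned}
\mathcal N_\infty^-(\beta)&:=\{(X,S)\in\mathcal F_0:\ w_i^2\ge1-\beta\text{ for all }i\},\\
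\mathcal N_\infty(\beta)&:=\{(X,S)\in\mathcal F_0:\ |w_i^2-1|\le\beta\text{ for all }i\},\\
\mathcal N_2(\beta)&:=\{(X,S)\in\mathcal F_0:\ \textstyle\sum_i(w_i^2-1)^2\le\beta^2\}.
\end{aligned}
$$

Each contains the next. Let $\mathcal N$ be one of them, let $(X^{(0)},S^{(0)})\in\mathcal N$, and write $w^{(k)}:=w(X^{(k)},S^{(k)})$. Set $r:=1$ if $\mathcal N=\mathcal N_2(\beta)$, and $r:=\sqrt n$ otherwise. The parameters of the algorithm are

$$
\kappa:=\sqrt{1-\beta},\qquad\bar\eta:=\frac{\kappa\sqrt\beta}{12},\qquad N:=\frac{2r}{\kappa\bar\eta},
$$

$$
a_k:=\min\{1,k/N\},\qquad\eta_k:=\bar\eta\,a_k,\qquad\theta_k:=a_k^2/2.
$$

Its targets are the vectors $t(\theta)$ with entries

$$
t_i(\theta):=\sqrt{(1-\theta)\,(w^{(0)}_i)^2+\theta},\qquad0\le\theta\le\tfrac12.
$$

Each target has nonincreasing entries, all at least $\kappa$, and satisfies $\|t(\theta)\|^2=n$.

**Cross-Ratio Algorithm for SDP Problems**

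*Input:* $\epsilon\in(0,1)$, the neighborhood $\mathcal N$, and $(X^{(0)},S^{(0)})\in\mathcal N$.

*For* $k=1,2,\dots$:

1. At $(X^{(k-1)},S^{(k-1)})$, compute $T$ and a spectral decomposition $W=U\operatorname{Diag}(w)U^T$.
2. Set $t:=t(\theta_k)$, $M:=\dfrac{n}{w^Tt}\,U\operatorname{Diag}(t)U^T$ and $G:=M-W$.
3. Obtain $(X^{(k)},S^{(k)})$ by the $(G,\eta_k)$-step.
4. Stop if $\langle X^{(0)},S^{(0)}\rangle\langle X^{(k)},S^{(k)}\rangle\le\epsilon\,\langle X^{(0)},S^{(k)}\rangle\langle X^{(k)},S^{(0)}\rangle$.

Since $\langle M,W\rangle=n$, we have $\langle G,W\rangle=0$, as Definition 2.2 requires.

**Lemma 3.1** *Let $\theta,\theta'\in[0,\frac12]$.*

*(a) $\|t(\theta)-t(\theta')\|\le r|\theta-\theta'|/\kappa$.*

*(b) If $(X,S)\in\mathcal F_0$ and $\|w(X,S)-t(\theta)\|\le\beta\theta/3$, then $(X,S)\in\mathcal N$.*

**Proof.** (a) The derivative of $t_i$ is $\dot t_i=(1-(w_i^{(0)})^2)/(2t_i)$. If $\mathcal N=\mathcal N_2(\beta)$, then $\|\dot t\|\le\beta/(2\kappa)$.

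In the other cases, consider each index separately. If $w_i^{(0)}<1$, then $\dot t_i^2\le1/(4\kappa^2)$. If $w_i^{(0)}\ge1$, then $t_i^2\ge(w_i^{(0)})^2/2$ gives $\dot t_i^2\le(w_i^{(0)})^2/2$. Hence $\|\dot t\|^2\le n/(4\kappa^2)+n/2\le n/\kappa^2$.

(b) In all three cases,

$$
t_i\ge\sqrt{1-\beta+\beta\theta}\ge\kappa+\beta\theta/2,
$$

so $w_i\ge\kappa$. If the starting pair lies in $\mathcal N_\infty(\beta)$, then also

$$
t_i\le\sqrt{1+\beta-\beta\theta}\le\sqrt{1+\beta}-\beta\theta/3,
$$

so $w_i\le\sqrt{1+\beta}$. If it lies in $\mathcal N_2(\beta)$, these bounds give $w_i+t_i\le2\sqrt2$, and therefore

$$
\Big(\sum_i(w_i^2-1)^2\Big)^{1/2}\le(1-\theta)\beta+2\sqrt2\,\|w-t\|\le\beta.\qquad\square
$$

**Lemma 3.2** *Let $(X,S)\in\mathcal F_0$, let $t$ be a target, and let $\eta>0$ satisfy $\|w-t\|\le\eta\le\kappa/4$. Define $G$ as in Step 2. Then $\|G\|^2\le2\eta^2$, and the $(G,\eta)$-step gives $(X^+,S^+)\in\mathcal F_0$ with*

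$$
\|w(X^+,S^+)-t\|\le6\eta^2/\kappa.
$$

**Proof.** Let $\alpha:=w^Tt/n=1-\|w-t\|^2/(2n)$, so that $31/32\le\alpha\le1$. Then $\lambda(M)=t/\alpha$, so $M\succeq\kappa I$. Also,

$$
\|G\|^2=\|M\|^2-n=\frac{n(1-\alpha^2)}{\alpha^2}\le\frac{\|w-t\|^2}{\alpha^2}\le2\eta^2.
$$

Put $E:=(D_x-D_s)/2$. By (4),

$$
W+D_x=M+E,\qquad W+D_s=M-E,\qquad\|E\|^2=\|G\|^2+\eta^2\le3\eta^2<\kappa^2/4.
$$

Thus $X^+,S^+\succ0$, and $(X^+,S^+)\in\mathcal F_0$ by Theorem 2.1.

The product $X^+S^+$ is a positive multiple of $Q(M+E)(M-E)Q^{-1}$. Hence $w(X^+,S^+)=\sqrt n\,v/\|v\|$, with $v$ as in Lemma 2.2. Likewise $t=\sqrt n\,u/\|u\|$, where $u:=\lambda(M)$ has norm at least $\sqrt n$. By the triangle inequality and Lemma 2.2,

$$
\sqrt n\,\Big\|\frac v{\|v\|}-\frac u{\|u\|}\Big\|\le\frac{2\sqrt n}{\|u\|}\,\|v-u\|\le\frac{2\|E\|^2}{\kappa}\le\frac{6\eta^2}{\kappa}.\qquad\square
$$

**Theorem 3.1** *Let the assumptions of Section 2 hold. Let $\beta\in(0,1)$, let $\mathcal N$ be one of the three neighborhoods, and let $(X^{(0)},S^{(0)})\in\mathcal N$. Put $c:=\beta(1-\beta)^{3/2}/288$ and*

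$$
L_{jk}:=\begin{cases}\dfrac{c\,(k-j)}{\sqrt n}&\text{if }\mathcal N=\mathcal N_2(\beta),\\[2ex]
\dfrac c{\sqrt n}\displaystyle\sum_{i=j+1}^k\min\Big\{1,\frac i{\sqrt n}\Big\}&\text{otherwise.}\end{cases}
$$

*(a) All iterates lie in $\mathcal N$, and the algorithm is strictly monotone.*

*(b) Any two iterates with indices $j<k$ satisfy*

$$
\pi_k\le\pi_j\operatorname{sech}^2L_{jk},\qquad\delta_k\le\delta_j\operatorname{sech}^2L_{jk},\qquad g_k\le g_j\exp(-2L_{jk}).\tag{5}
$$

*(c) The algorithm stops after at most $\big\lceil\sqrt n\,\big(1+\frac1{2c}\ln\frac4\epsilon\big)\big\rceil$ iterations. At termination, $\pi_k\le\epsilon\pi_0$ and $\delta_k\le\epsilon\delta_0$.*

**Proof.** We show by induction that $(X^{(k)},S^{(k)})\in\mathcal F_0$ and

$$
\|w^{(k)}-t(\theta_k)\|\le6\eta_k^2/\kappa.\tag{6}
$$

For $k=0$, both sides vanish. Suppose the claim holds for $k-1$. We have $\theta_k-\theta_{k-1}\le a_k/N$ and $\eta_{k-1}\le\eta_k\le\kappa/12$. So Lemma 3.1(a) gives

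$$
\|w^{(k-1)}-t(\theta_k)\|\le\frac{6\eta_{k-1}^2}{\kappa}+\frac{r\,a_k}{\kappa N}\le\frac{\eta_k}2+\frac{\eta_k}2=\eta_k.
$$

Lemma 3.2 completes the induction.

The right side of (6) equals $\kappa\beta\theta_k/12$, so the iterates lie in $\mathcal N$ by Lemma 3.1(b). Theorem 2.1 gives strict monotonicity, which proves (a). It also gives $\ell(e_{k-1},e_k)\ge\eta_k/\sqrt n$.

Since $c=\kappa\bar\eta^2/2\le\bar\eta$, we have

$$
\eta_k=\min\{\bar\eta,\ ck/r\}\ge c\min\{1,\ k/r\}.
$$

Lemma 2.1(b) now yields $\ell(e_j,e_k)\ge L_{jk}$, and Lemma 2.1(a) yields (5).

By (1) and (2), the test in Step 4 reads $\operatorname{sech}^2\ell(e_0,e_k)\le\epsilon$. By Lemma 2.1(a), it certifies both inequalities in (c). Finally, $L_{0k}\ge c(k-\sqrt n)/\sqrt n$ and $\operatorname{sech}^2L\le4\exp(-2L)$, which give the iteration bound. $\square$

Thus, for fixed $\beta$, one iteration in $\mathcal N_2(\beta)$ removes a fraction $\Omega(1/n)$ of each error, while $k\le\sqrt n$ consecutive iterations remove a fraction $\Omega(k^2/n)$. The same holds in the wider neighborhoods after the first $\sqrt n$ iterations.

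The next two results use self-concordant barriers. Let $K$ be a *proper cone* in a Euclidean space, that is, a closed convex pointed cone with nonempty interior. Let $K^*$ be its dual, and let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $K$. For $x\in\operatorname{int}K$, put $\|h\|_x:=\langle F''(x)h,h\rangle^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. We use the following standard facts, in which $z:=\|h\|_x$; see [16, Chapter 2], [14, Chapter 4] and [15, Section 2].

- **(B1)** $F''(x)x=-F'(x)$ and $\|x\|_x^2=\vartheta\ge1$. The maps $F'$ and $F''$ are homogeneous of degrees $-1$ and $-2$.
- **(B2)** If $z<1$, then $x+h\in\operatorname{int}K$, $\|\cdot\|^*_{x+h}\le\|\cdot\|_x^*/(1-z)$, and $\|F'(x+h)-F'(x)-F''(x)h\|_x^*\le z^2/(1-z)$.
- **(B3)** If $\|s+F'(x)\|_x^*<1$, then $s\in\operatorname{int}K^*$.
- **(B4)** If $x+h\in\operatorname{int}K$, then $\langle F'(x+h)-F'(x),h\rangle\ge z^2/(1+z)$.
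- **(B5)** If the restriction of $F$ to an affine subspace through $x$ is a $\nu$-self-concordant barrier, then $\langle F'(x),x'-x\rangle\le\nu$ for every $x'\in K$ in that subspace.

Define

$$
\psi(x,s):=\|s/\mu+F'(x)\|_x^*,\qquad\mu:=\langle x,s\rangle/\vartheta.
$$

By (B1), $\psi$ is unchanged when $x$ or $s$ is multiplied by a positive number. For SDP with $F=-\ln\det$, the function $\psi$ is symmetric in its arguments, and $\psi\le\beta$ is the condition defining $\mathcal N_2(\beta)$.

The following theorem carries the dependence on the smaller barrier parameter, found for the gap in [15], over to each error.

**Theorem 3.2** *In Theorem 3.1, let $\mathcal N=\mathcal N_2(\beta)$. Suppose that $-\ln\det$, restricted to the strictly feasible matrices $X$ or to the strictly feasible matrices $S$, is a $\nu$-self-concordant barrier, where $\nu\ge1$. Then, for $j<k$,*

$$
\max\Big\{\frac{\pi_k}{\pi_j},\frac{\delta_k}{\delta_j}\Big\}\le\operatorname{sech}^2\frac{c\,(k-j)}{5\sqrt\nu}.
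$$

**Proof.** By symmetry, it suffices to treat the primal case. Let $(X,S)$ be an iterate and $X^*$ an optimal solution of $(P)$. Put $h:=(X^*-X)/2$ and $z:=\|h\|_X$. We use (1), $\psi(X,S)<1$, (B4), and then (B5) at the point $X+h$:

$$
\frac{\pi}{2\mu}=-\langle S/\mu,h\rangle\le\langle F'(X),h\rangle+z\le\langle F'(X+h),h\rangle-\frac{z^2}{1+z}+z\le\nu+1.
$$

Hence $\pi_k\le\omega g_k$ for all $k$, where $\omega:=4\nu/n$.

Consider the decreasing sequence $\tilde e_k:=(\pi_k,\omega\delta_k)$. Its coordinate sums satisfy $\tilde g_k\le2\omega g_k$. By (2),

$$
\sinh\ell(\tilde e_{k-1},\tilde e_k)\ge\frac{\sinh\ell(e_{k-1},e_k)}{2\sqrt\omega}\ge\frac{c}{4\sqrt\nu}.
$$

Since $\sinh u\le5u/4$ on $[0,1]$, it follows that $\ell(\tilde e_{k-1},\tilde e_k)\ge c/(5\sqrt\nu)$. Apply Lemma 2.1 to the sequence $\tilde e_k$. $\square$

**Theorem 3.3** *Replace the semidefinite cones in $(P)$ and $(D)$ by a proper cone $K$ and its dual, and keep the assumptions of Section 2. Let $F$ be as above, let $0<\beta\le1/8$, and let a strictly feasible pair with $\psi\le\beta$ be given.*

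*There is a strictly monotone algorithm whose iterates are strictly feasible, satisfy $\psi\le\beta$, and obey (5) with*

$$
L_{jk}=\frac{\beta(k-j)}{2\sqrt\vartheta}.
$$

*Each iteration evaluates $F'$ and $F''$ once and computes two projections onto one subspace. If $F$ restricts to a $\nu$-self-concordant barrier on the primal feasible set, where $\nu\ge1$, then the first two bounds in (5) also hold with $L_{jk}=\beta(k-j)/(10\sqrt\nu)$.*

**Proof.** We describe one iteration from $(x,s)$. Apply $F''(x)^{1/2}$ to the primal space and its inverse to the dual space, so that $F''(x)=I$. By (B1), $F'(x)=-x$ and $\|x\|^2=\vartheta$. We can write $s/\mu=x+f$, where $\langle f,x\rangle=0$ and $\|f\|\le\beta$. Let

$$
B:=I+(fx^T+xf^T)/\vartheta.
$$

Then $Bx=s/\mu$, and $B-I$ has operator norm $\|f\|/\sqrt\vartheta\le\beta$. So $T:=(\mu B)^{-1/2}$ meets the conditions of Remark 2.1, with $\vartheta$ in place of $n$ and $W=B^{1/2}x$.

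Take the $(G,\eta)$-step with $G:=-\frac12B^{-1/2}f$, which is orthogonal to $W$, and $\eta:=\beta/2$. With $h:=B^{-1/2}D_x$, the first identity in (4) gives

$$
\tilde x:=\sigma_xx^+=x+h,\qquad\tilde s:=\sigma_ss^+/\mu=x-Bh.
$$

By (4), $\|D_x\|^2+\|D_s\|^2=4\|G\|^2+2\eta^2$. Therefore $\|h\|^2\le\frac87\big(\frac87+\frac12\big)\beta^2$, and so $\|h\|\le\frac32\beta\le\frac3{16}$. In particular, $\tilde x\in\operatorname{int}K$. Next,

$$
\tilde s+F'(\tilde x)=\big[F'(x+h)-F'(x)-h\big]+(I-B)h,
$$

so (B2) gives

$$
\|\tilde s+F'(\tilde x)\|^*_{\tilde x}\le\frac{16}{13}\Big(\frac{16}{13}\cdot\frac94+\frac32\Big)\beta^2\le6\beta^2\le\frac34\beta.
$$

By (B3), $\tilde s\in\operatorname{int}K^*$.

By (4), $\tilde\mu:=\langle\tilde x,\tilde s\rangle/\vartheta=1-\eta^2/\vartheta\ge3/4$. By (B1), the function $\tau\mapsto\|\tilde s+\tau F'(\tilde x)\|^*_{\tilde x}$ is minimized at $\tau=\tilde\mu$. Consequently,

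$$
\psi(x^+,s^+)=\psi(\tilde x,\tilde s)\le\frac{3\beta}{4\tilde\mu}\le\beta,
$$

and the iteration can be repeated.

Theorem 2.1 and Remark 2.1 give feasibility, strict monotonicity and $\ell(e,e^+)\ge\beta/(2\sqrt\vartheta)$. Lemma 2.1 then gives (5). For the last assertion, repeat the primal case of the proof of Theorem 3.2, with $\vartheta$ and $\beta/2$ in place of $n$ and $c$. $\square$

## 4 Lower Bounds for a Single Objective Value

For integers $1\le d\le n/2$, let $(P_d)$ be the problem

$$
\min\{\langle C,X\rangle:\ \operatorname{tr}X=n,\ X\succeq0\},\qquad C:=\operatorname{Diag}(-I_d,\ I_{n-d}).
$$

Its optimal value is $-n$. The strictly feasible dual slacks are $S=C+\tau I$ with $\tau>1$, and the corresponding dual value is $-n\tau$. Each such $S$ forms a central pair with $X=nS^{-1}/\operatorname{tr}S^{-1}$.

We recall the algorithm of [10]. Let $\gamma_P$ and $\gamma_D$ be the centering parameters for which the Nesterov-Todd direction leaves the primal and the dual objective, respectively, unchanged. Let $\bar\gamma$ be the one that lies in $(0,1]$. The algorithm uses the centering parameter $\gamma=\gamma'\bar\gamma$, where $\gamma'\in(0,1)$ depends at most on $n$, and a common step size $\alpha\in(0,1]$.

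**Proposition 4.1** *Let $n$ be even. Apply the algorithm of [10] to $(P_{n/2})$, in any of the three neighborhoods, starting from the central pair with $\tau=\tau_0$. Then*

$$
\pi_k\ge\Big(1-\frac1{(\gamma')^k\tau_0}\Big)\pi_0.
$$

*For fixed $n$ and $\gamma'$, the number of iterations needed to halve $\pi$ therefore tends to infinity with $\tau_0$.*

**Proof.** Here $C^2=I$ and $\operatorname{tr}C=0$. Suppose that $X=I-uC$ and $S=C+\tau I$ with $0<u\tau\le1$. The starting pair has this form with $u\tau=1$. We have $\mu=\tau-u$ and $\pi=n(1-u)$.

For diagonal matrices, the Nesterov-Todd equation is $S\,\Delta X+X\,\Delta S=\gamma\mu I-XS$. Substitution shows that the unique direction is $\Delta X=-\dot uC$, $\Delta S=\dot\tau I$, where

$$
\dot u=\frac{1-u^2-\gamma\mu u}{\tau+u},\qquad\dot\tau=-\frac{\tau^2-1-\gamma\mu\tau}{\tau+u}.
$$

Hence

$$
\gamma_D=\frac{\tau^2-1}{\tau^2-u\tau}\le1\le\frac{1-u^2}{u\tau-u^2}=\gamma_P,
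$$

and $\gamma=\gamma'\gamma_D$. It follows that $\dot u>0$ and $-(1-\gamma')\tau\le\dot\tau<0$. Since $\tau\dot u+u\dot\tau=1-u\tau$, the next iterate satisfies

$$
0<u^+\tau^+\le u\tau+\alpha(1-u\tau)\le1,\qquad\tau^+\ge\gamma'\tau.
$$

By induction, $u_k\le1/\tau_k\le1/((\gamma')^k\tau_0)$. Finally, $\pi_k/\pi_0\ge1-u_k$. $\square$

Call a step from $S$ to $S^+$ *short up to scaling* if

$$
\|\sigma S^{-1/2}S^+S^{-1/2}-I\|\le\tfrac12\quad\text{for some }\sigma>0.
$$

The steps of the Cross-Ratio Algorithm have this property. Indeed, for $\sigma=\sigma_s$ the left side equals $\|W^{-1/2}D_sW^{-1/2}\|$. By (4) and Lemma 3.2, this is at most $\sqrt{10}\,\bar\eta/\kappa<1/2$.

**Theorem 4.1** *Let $n\ge2$, $k\ge1$, $\beta\in(0,1)$ and $\chi:=(1+\beta)/(1-\beta)$. Consider any sequence in $\mathcal F_0$ for $(P_d)$ that starts from the central pair with $\tau=3$.*

*(a) Let $d=\min\{k^2,\lfloor n/2\rfloor\}$. If the first $k$ dual steps are short up to scaling and the $k$th iterate lies in $\mathcal N_\infty(\beta)$, then*

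$$
\pi_k\ge\pi_0\operatorname{sech}^2\big(7\sqrt\chi\;k/\sqrt n\big).
$$

*(b) Let $d=1$. If the midpoint of the first step lies in $\mathcal N_\infty(\beta)$, then $\pi_1\ge(1-12\chi/n)\,\pi_0$, however long the step is.*

**Proof.** Let $(X,S)\in\mathcal N_\infty(\beta)$. Let $x_1,x_2$ be the traces of the two diagonal blocks of $X$, and put $\phi:=(\tau+1)/(\tau-1)$. The diagonal entries of $S^{1/2}XS^{1/2}$ lie in $[(1-\beta)\mu,(1+\beta)\mu]$, so $x_1/x_2\le\chi\phi d/(n-d)$. Since $\pi=2x_2$ and $\pi_0\le2n$,

$$
\frac{\pi_0}{\pi}\le1+\frac{x_1}{x_2}\le1+\frac{2\chi\phi d}{n}.\tag{7}
$$

(a) Both blocks have size at least $d$. So, in a step that is short up to scaling, the numbers $\sigma(\tau^++1)/(\tau+1)$ and $\sigma(\tau^+-1)/(\tau-1)$ lie within $1/(2\sqrt d)$ of $1$. Hence

$$
\frac{\phi^+}{\phi}\le\frac{1+1/(2\sqrt d)}{1-1/(2\sqrt d)}\le3^{1/\sqrt d},
$$

where the last inequality uses the convexity of $\ln\frac{1+u}{1-u}$ on $[0,\frac12]$. As $\phi_0=2$, we get $\phi_k\le2\cdot3^{k/\sqrt d}$.

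Put $z:=k/\sqrt n$, so that $d/n\le z^2$. Either $d=k^2$ or $d\ge n/3$, and in both cases $3^{k/\sqrt d}\le3\exp(2z)$. Thus (7) gives

$$
\frac{\pi_0}{\pi_k}\le1+12\chi z^2\exp(2z)\le1+12\chi\sinh^2(2z)\le\cosh^2(7\sqrt\chi\,z).
$$

Here we used $z\exp(z)\le\sinh(2z)$, and $a\sinh u\le\sinh(au)$ for $a\ge1$ and $u\ge0$.

(b) At the midpoint, $\tau\ge2$, so $\phi\le3$. By (7), $(\pi_0+\pi_1)/2\ge(1-6\chi/n)\pi_0$. $\square$

Since $\mathcal N_2(\beta)\subset\mathcal N_\infty(\beta)$, part (a) matches the narrow-neighborhood bound on $\pi_k/\pi_0$ in (5), up to the constant inside $\operatorname{sech}^2$.

## 5 Concluding Remarks

We have shown that a strictly monotone algorithm can guarantee a convergence rate for each objective value, with a computable certificate of both relative accuracies. An iteration needs the Nesterov-Todd scaling, a spectral decomposition, and the projections of $W$ and $G$. As in [10], these projections amount to two linear systems with a common coefficient matrix. All bounds assume exact arithmetic and a strictly feasible start.

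The constants have not been optimized. Theorem 2.1 holds for every $\eta$, so a line search may increase $\eta$ beyond $\eta_k$, provided the new pair is positive definite and still satisfies (6). Theorems 3.1 and 3.2 remain valid with this change. Theorem 4.1(a) does not cover such longer steps.

Theorem 3.3 also benefits from better barriers. A $\nu$-self-concordant barrier for a convex set yields a logarithmically homogeneous one, with parameter $O(\nu)$, for its closed conic hull [16, Proposition 5.1.4]. Where the barrier of [19] applies, and given a starting pair with $\psi\le1/8$, we thus obtain $O(\sqrt m\,\ln(2mn)\ln(2/\epsilon))$ iterations for both relative accuracies. In that formulation the algorithm produces feasible vectors $y$ and upper bounds on $\mathrm{opt}$, but not primal matrices $X$.
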